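# A MAXIMUM PRINCIPLE FOR NONLINEAR HEREDITARY SYSTEMS WITH A TARGET FUNCTION AND FEWER CONTROLS THAN STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth nonlinear retarded system with $n$ states and $r$ controls is to be steered optimally to a prescribed final function. For control-affine systems, the usual regularity conditions for this problem require $r\ge n$. We replace them by a uniform Kalman-type condition along the optimal solution, which involves the coefficient of the largest lag and can hold with a single control. The target must be a segment of a sufficiently smooth motion with interior control, and the horizon must exceed an explicit multiple of the lag. For control-affine systems in which $r$ divides $n$, we obtain a nontrivial local maximum principle for bounded measurable optimal controls, with convex pointwise constraints and arbitrary time-invariant discrete and distributed lags. Other systems are covered under additional conditions near the final time. The adjoint variable is a distribution of finite order and need not be a measure. At an equilibrium, the Kalman condition and spectral controllability imply local exact controllability to targets of the above kind.

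**Introduction.** We consider hereditary differential systems (HDS)

$$\dot x(t)=f(t,y(t),u(t)),\qquad y(t)=(\mu*x)(t):=\int_{[0,h]}d\mu(s)\,x(t-s).\tag{1}$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^r$, $h>0$, and $\mu$ is any finite Borel measure whose values are $d\times n$ matrices. Thus $y(t)$ may contain $x(t)$, values at commensurate or incommensurate lags, and distributed lags. The state is the function $x_t(s)=x(t+s)$, $-h\le s\le0$. Our problem is:

**(P)** Minimize $\int_{t_0}^{t_1}f_0(t,y(t),u(t))\,dt$ over $u\in L^\infty$, subject to (1) and

$$u(t)\in\Omega\ \text{ a.e.},\qquad x_{t_0}=\varphi_0,\qquad x_{t_1}=\varphi_1.$$

Colonius and Hinrichsen [8] proved a maximum principle for this end condition when the system is linear and its attainable subspace is closed in $W^{1,p}$. For nonlinear systems, their nondegenerate principle requires the linearization to attain all of $W^{1,p}$. They showed that this forces $\operatorname{rank}f_u=n$, noted that $r\ge n$ is rare in applications, and identified a dense, nonclosed attainable subspace as the difficult case. As far as we know, the later nonlinear theory has not removed this restriction for control-affine systems (see §3).

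The present paper treats $r<n$. Along a solution of (1), put

$$B(t)=f_u(t,y(t),u(t)),\qquad C(t)=f_y(t,y(t),u(t)),\qquad A(t)=C(t)\mu(\{h\}).$$

For $t_1-h<t<t_1$, form the $n\times kr$ matrix

$$K_k(t)=\big[B(t),\ A(t)B(t-h),\ \dots,\ A(t)\cdots A(t-(k-2)h)\,B(t-(k-1)h)\big].\tag{2}$$

The classical condition is that $K_1$ has rank $n$. We replace $K_1$ by $K_k$.

For one control, the main result (Theorem 3.2) reads as follows. *Let $f$ be affine in $u$ and let $t_1-t_0>(n+1)h$. Let $\varphi_1$ be the initial segment of a smooth motion with control in $\operatorname{int}\Omega$, for example an equilibrium. Then every optimal solution along which $|\det K_n|$ is bounded away from zero satisfies the local maximum principle with nontrivial multipliers.* No smoothness of the optimal control is assumed.

When $r<n$, the missing directions must be reached through the lag, and each passage through the lag integrates once. We therefore use spaces with one more derivative on each successive interval of length $h$. In §1 we show that the linearized system has finite defect in these spaces. In §2 we show that, under a rank condition, the end condition forces the control into them. The maximum principle follows in §3. Attainability and nondegeneracy are studied in §4.

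**Notation and terminology.** Throughout, $f$ is $C^\infty$, while $f_0$ and its first derivatives in $(y,u)$ are continuous. The function $\varphi_0$ is continuous, and $\Omega$ is closed and convex with nonempty interior. A pair $(x,u)$ satisfying the constraints of (P) is *admissible*. A control is *uniformly interior* if its essential range is a compact subset of $\operatorname{int}\Omega$. A bounded matrix function $M$ is *uniformly surjective* if $MM^\top\ge\delta I$ a.e. for some $\delta>0$, and *uniformly injective* if $M^\top M\ge\delta I$ a.e. The letter $c$ denotes various constants.

We use two classical facts about a $C^1$ map $\Phi$ between Banach spaces and a bounded linear surjection $L$.

- *Lyusternik's theorem* [10]. If $\Phi(0)=0$, $D\Phi(0)=L$ and $Le=0$, then $\Phi$ has zeros of the form $\varepsilon e+o(\varepsilon)$ as $\varepsilon\downarrow0$.
- *Graves's theorem* [11]. There is $k>0$, depending only on $L$, with the following property. If $\|D\Phi-L\|\le1/k$ on the ball of radius $R$ about $0$ and $k\|\Phi(0)\|<R$, then $\Phi$ has a zero of norm at most $k\|\Phi(0)\|$.

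## 1. The linearized system in graded spaces

Fix $t_2>t_1$ and an integer $N\ge1$ with $t_1-t_0>Nh$. Put

$$a_j=t_1-(N-j)h\quad(0\le j\le N),\qquad I_j=(a_j,a_{j+1})\quad(0\le j<N).$$

Let $G_N$ consist of the functions $g\in L^\infty(t_0,t_2)$ that belong to $W^{j,\infty}(a_j,t_2)$ for $1\le j<N$. For $p=1,\infty$ set

$$\|g\|_{(p)}=\|g\|_{L^p(t_0,t_2)}+\sum_{j=1}^{N-1}\|g\|_{W^{j,p}(a_j,t_2)}.$$

Let $E^m$ be the space of $\mathbb R^m$-valued elements of $G_N$ that vanish on $(t_1,t_2)$. Let $X$ be the space of Lipschitz functions $\xi$ on $[t_0-h,t_2]$ that vanish outside $(t_0,t_1-h)$ and satisfy $\dot\xi\in E^n$. On $X$ we use the norms $\|\dot\xi\|_{(p)}$. These are Banach spaces for $p=\infty$, and that norm is meant unless we say otherwise. We also fix $\kappa\in C_c^\infty(t_0,a_0)$ with $\int\kappa=1$.

**LEMMA 1.1.**

(a) *The map*
$$w\mapsto\big(w|_{(t_0,a_0)},\ w|_{I_0},\ \dot w|_{I_1},\ \dots,\ w^{(N-1)}|_{I_{N-1}}\big)$$
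*is a bijection of $E^m$ onto the product of the corresponding $L^\infty$ spaces. The norm $\|w\|_{(p)}$ is equivalent to the $L^p$ norm of the image.*

(b) *For the norms with $p=1$, the space $C_c^\infty(t_0,t_1)$ is dense in $E^m$, and $C_c^\infty(t_0,t_1-h)$ is dense in $X$.*

(c) *Let $x$ be continuous on $[t_0-h,t_2]$ and Lipschitz on $[t_0,t_2]$. If $\dot x\in G_N$, then $\mu*x\in G_N$ and*
$$\|\mu*x\|_{(p)}\le c(\|x\|_{L^\infty}+\|\dot x\|_{(p)}).$$
*If $(x,u)$ solves (1) on $(t_0,t_2)$ and $u\in G_N$, then $y,\dot x\in G_N$, with norms bounded in terms of $\|x\|_{L^\infty}$ and $\|u\|_{(\infty)}$.*

*Proof.* (a) Reconstruct $w$ from right to left. On $I_j$, integrate the prescribed $j$th derivative $j$ times, matching the derivatives of order less than $j$ at $a_{j+1}$. This also gives the estimates.

(b) Translate $w$ to the left by $\eta$ and set it equal to zero before $t_0+\eta$. The result tends to $w$ in $\|\cdot\|_{(1)}$ as $\eta\downarrow0$. It has compact support in $(t_0,t_1)$ and is $W^{j,\infty}$ to the right of $a_j-\eta$, so mollification approximates it in the same norm. For $\xi\in X$, apply this procedure to $\dot\xi$ and subtract a small multiple of $\kappa$ to restore mean value zero.

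(c) If $x\in W^{j,\infty}(a_{j-1},t_2)$, then $\mu*x\in W^{j,\infty}(a_j,t_2)$, and derivatives commute with convolution. Young's inequality gives the estimate. For a solution of (1), we then obtain $\dot x\in W^{j,\infty}(a_j,t_2)$. Induction on $j$ completes the proof. □

Let $\mathcal M^m$ be the space of linear functionals on $E^m$ that are continuous for $\|\cdot\|_{(1)}$. By Lemma 1.1, it is identified with the space of distributions on $(t_0,t_1)$ of the form

$$\psi=p_0+\dot p_1+\dots+p_{N-1}^{(N-1)},\qquad p_j\in L^\infty,\quad p_j=0\text{ on }(t_0,a_j)\text{ for }j\ge1.\tag{1.1}$$

For a matrix function $g\in G_N$, the product $g^\top\psi\in\mathcal M$ is defined by $\langle g^\top\psi,w\rangle=\langle\psi,gw\rangle$. This product is local, because the approximation in (b) enlarges supports arbitrarily little. For $q\in\mathcal M^d$ we write

$$\mu^\sharp q=\int_{[0,h]}d\mu(s)^\top q(\cdot+s)$$

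for the distribution $\xi\mapsto\langle q,\mu*\xi\rangle$ on $(t_0,t_1-h)$.

Given $B,C\in G_N$, the operator

$$L:X\times E^r\to E^n,\qquad L(\xi,v)=\dot\xi-C\,(\mu*\xi)-Bv\tag{1.2}$$

is bounded for both $p=1$ and $p=\infty$. We first isolate its principal part.

For $0<\theta<h$ write $A_j(\theta)=A(a_j+\theta)$, and define $B_j,C_j$ similarly. Consider functions

$$Z=(z_0,\dots,z_{N-2},v_0,\dots,v_{N-1})$$

on $(0,h)$, with values $z_j\in\mathbb R^n$ and $v_j\in\mathbb R^r$. With the convention $z_{-1}=z_{N-1}=0$, define for $0\le j<N$

$$(\Pi Z)_j=z_j-A_jz_{j-1}-B_jv_j,\qquad
(VZ)_j(\theta)=C_j(\theta)\int_{(\theta,h)}d\mu(s)\,z_{j-1}(\theta+h-s).$$

For a measurable set $S\subset I_0$, let $K_N^S(t)$ be $K_N(t)$ with its last block multiplied by $1_S(t-(N-1)h)$.

**LEMMA 1.2.** *Let $B,C$ be bounded and measurable.*

(a) *If $K_N$ is uniformly injective, then $\|Z\|_{L^\infty}\le c\|(\Pi-V)Z\|_{L^\infty}$ for all $Z\in L^\infty$. Apart from $\mu$, $h$ and $N$, the constant depends only on the injectivity constant and on bounds for $B,C$.*

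(b) *If $K_N^S$ is uniformly surjective, then $\Pi-V$ has a linear right inverse on $L^\infty$ that is bounded for the $L^1$ and $L^\infty$ norms. Its component $v_0(\theta)$ vanishes whenever $a_0+\theta\notin S$.*

*Proof.* The first $N-1$ equations of $\Pi Z=(w_j)$ determine $z_0,\dots,z_{N-2}$ recursively. The last equation then becomes

$$K_N(a_{N-1}+\theta)\begin{pmatrix}v_{N-1}\\ \vdots\\ v_0\end{pmatrix}
=-\sum_{j=0}^{N-1}A_{N-1}\cdots A_{j+1}w_j.\tag{1.3}$$

In case (a), it follows that $|Z(\theta)|\le c|(\Pi Z)(\theta)|$ a.e. In case (b), solve (1.3) using the matrix $(K_N^S)^\top\big(K_N^S(K_N^S)^\top\big)^{-1}$. This gives a right inverse $R$ of $\Pi$ which is multiplication by a bounded matrix function and has the required vanishing property.

In the equivalent norm $\|e^{\gamma\theta}Z\|_{L^p}$, Young's inequality gives

$$\|V\|\le c\int_{[0,h)}e^{-\gamma(h-s)}\,d|\mu|(s).$$

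The right side tends to zero as $\gamma\to\infty$. For large $\gamma$, we can therefore absorb $VZ$ in case (a) and take $R(I-VR)^{-1}$ in case (b). □

Now let $B,C\in G_N$ and $(\xi,v)\in X\times E^r$. Put $z_j(\theta)=\xi^{(j+1)}(a_j+\theta)$ and $v_j(\theta)=v^{(j)}(a_j+\theta)$. Differentiate (1.2) $j$ times on $I_j$, and split the integral $\mu*\xi^{(j)}$ into the parts $s=h$, $\theta<s<h$ and $s\le\theta$. For almost every $\theta$ this yields

$$L(\xi,v)^{(j)}(a_j+\theta)=((\Pi-V)Z)_j(\theta)-T_j(\xi,v)(a_j+\theta).\tag{1.4}$$

Here $T_0=C(\mu*\xi)$ and, for $j\ge1$,

$$T_j=C\,\mu*\big(1_{(a_j,t_2)}\xi^{(j)}\big)+\sum_{i<j}\binom ji\Big(C^{(j-i)}\,\mu*\xi^{(i)}+B^{(j-i)}v^{(i)}\Big).$$

These terms depend boundedly, in the supremum norm, on the functions

$$\xi,\qquad \xi^{(i)}|_{(a_l,t_2)}\ \ (i\le l),\qquad v^{(i)}|_{(a_l,t_2)}\ \ (i<l),\qquad 0\le l<N.$$

Each of these has $W^{1,p}$ norm at most $c(\|\dot\xi\|_{(p)}+\|v\|_{(p)})$. The embedding of $W^{1,p}$ into the continuous functions is bounded for $p=1$ and compact for $p=\infty$. Hence

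$$T_j:X\times E^r\to L^\infty(I_j)\text{ is compact},\qquad \|T_j(\xi,v)\|_{L^\infty}\le c(\|\dot\xi\|_{(1)}+\|v\|_{(1)}).\tag{1.5}$$

The same statements hold for $T_0$ on $(t_0,a_0)$.

**THEOREM 1.1.** *Let $B,C\in G_N$, and let $K_N^S$ be uniformly surjective.*

(i) *There is a linear map $P:E^n\to X\times E^r$, bounded for $p=1$ and $p=\infty$, such that $\Gamma=I-LP$ is compact on $E^n$ and*
$$\|\Gamma w\|_{(\infty)}\le c\|w\|_{(1)}.$$
*The second component of $Pw$ vanishes on $(t_0,a_1)\setminus S$.*

(ii) *The range of $L$ is closed and has finite codimension. Its annihilator is the space $\mathcal N$ of all $\psi\in\mathcal M^n$ satisfying*

$$-\dot\psi=\mu^\sharp(C^\top\psi)\ \text{ on }(t_0,t_1-h),\qquad B^\top\psi=0\ \text{ on }(t_0,t_1).\tag{1.6}$$

*Proof.* Given $w\in E^n$, apply the right inverse of Lemma 1.2(b) to $(w^{(j)}(a_j+\cdot))_j$, and call the result $Z$. By Lemma 1.1(a), there are unique $z\in E^n$ and $v\in E^r$ with

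$$z^{(j)}(a_j+\cdot)=z_j,\qquad v^{(j)}(a_j+\cdot)=v_j,\qquad (z,v)=(w,0)\text{ on }(t_0,a_0).$$

Since $z_{N-1}=0$, the function $z$ vanishes after $t_1-h$. Thus $\dot\xi=z-\kappa\int z$ defines an element $\xi\in X$. Put $Pw=(\xi,v)$.

On $(t_0,a_0)$ we have $\Gamma w=\kappa\int z+T_0(Pw)$. On $I_j$, formula (1.4) gives $(\Gamma w)^{(j)}=T_j(Pw)$. Assertion (i) now follows from (1.5) and Lemma 1.1(a).

The range of $L$ contains that of $I-\Gamma$, so it is closed and has finite codimension. If $\psi\in(E^n)^*$ annihilates it, then $\psi=\psi\circ\Gamma$, and hence $\psi\in\mathcal M^n$. For such $\psi$, Lemma 1.1(b) shows that $\psi\circ L=0$ is equivalent to (1.6). □

*Remark 1.1.* The idea of assigning different orders to different equations and unknowns is due to Douglis and Nirenberg [9]. Here it is combined with the method of steps, so that the orders are attached to time intervals.

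## 2. Regularity of controls that reach the target

A final function is usually prescribed because the system is meant to follow a desired motion afterwards. Our hypothesis on the target expresses this.

**(T$_N$)** We have $t_1-t_0>Nh$. For some $t_2>t_1$ there are $\bar x\in W^{N,\infty}(t_1-h,t_2)$ and a uniformly interior $\bar u\in W^{N-1,\infty}(t_1,t_2)$ that solve (1) on $(t_1,t_2)$ and satisfy $\bar x_{t_1}=\varphi_1$.

Under this hypothesis, every admissible pair is understood to be continued to $t_2$ by $(\bar x,\bar u)$.

*Remark 2.1.* For $\varphi_1\in W^{N,\infty}$, the existence of $(\bar x,\bar u)$ amounts to finitely many conditions. Equation (1) and its first $N-2$ time derivatives must hold at $t_1$ for some values $u(t_1)\in\operatorname{int}\Omega$, $\dot u(t_1),\dots,u^{(N-2)}(t_1)$. One can then continue the motion with a polynomial control.

**THEOREM 2.1.** *Let $N\ge2$, assume* (T$_N$)*, and let $(x,u)$ be an admissible pair along which $K_{N-1}$ is uniformly injective. Suppose one of the following:*

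(a) *$f$ is affine in $u$;*

(b) *the continued control is continuous on $[a_1,t_2]$.*

*Then $u\in G_N$. In case* (a)*, for a fixed system, horizon and continuation, $\|u\|_{(\infty)}$ is bounded in terms of $\|x\|_{L^\infty}$, $\|u\|_{L^\infty}$ and the injectivity constant.*

*Proof.* Trivially $u\in G_1$. Suppose $u\in G_k$ with $1\le k<N$. We show that $u\in G_{k+1}$. In this proof, $a_j$, $I_j$, $\Pi$ and $V$ are formed with $k$ in place of $N$. The matrix $K_k$ is uniformly injective, since it consists of columns of $K_{N-1}$.

For small $\eta>0$ let $\Delta g(t)=g(t+\eta)-g(t)$. Define $Z\in L^\infty(0,h)$ by

$$z_j(\theta)=\Delta x^{(j+1)}(a_j+\theta)\quad(j\le k-2),\qquad v_j(\theta)=\Delta u^{(j)}(a_j+\theta)\quad(j\le k-1).$$

Since $x=\bar x\in W^{k+1,\infty}$ on $(t_1-h,t_2)$, we have

$$\Delta x^{(k)}=O(\eta)\quad\text{on }I_{k-1}.\tag{2.1}$$

Let $1\le j<k$. By Lemma 1.1(c), we may differentiate (1) $j$ times on $(a_j,t_2)$:

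$$x^{(j+1)}=C\,(\mu*x^{(j)})+Bu^{(j)}+\rho_j.$$

Here $\rho_j$ is a smooth function of $t$ and of the derivatives of $y,u$ of order less than $j$. Thus $B$, $C$ and $\rho_j$ are Lipschitz on $(a_j,t_2)$, and

$$\Delta x^{(j+1)}=C\,(\mu*\Delta x^{(j)})+B\,\Delta u^{(j)}+O(\eta)\quad\text{on }I_j.$$

Evaluate this at $a_j+\theta$. The part $s\le\theta$ of the convolution is $O(\eta)$ for almost every $\theta$, because $x^{(j)}$ is Lipschitz on $(a_j,t_2)$. The other parts contribute $A_jz_{j-1}+(VZ)_j$. Using (2.1) when $j=k-1$, we obtain

$$((\Pi-V)Z)_j=O(\eta),\qquad 1\le j<k.$$

For $j=0$, note that $a_0-h>t_0$, so $y$ is Lipschitz on $(a_0,t_2)$. In case (a), this gives $\Delta\dot x=B\,\Delta u+O(\eta)$ on $I_0$. In case (b), uniform continuity of $u$ gives the same formula with an additional error $o(1)|\Delta u|$. Using (2.1) again if $k=1$, we conclude that

$$\|(\Pi-V)Z\|_{L^\infty}\le c\eta+o(1)\|Z\|_{L^\infty}.$$

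Lemma 1.2(a) now gives $\|Z\|_{L^\infty}\le c\eta$ for small $\eta$.

Thus $|\Delta u^{(j)}|\le c\eta$ a.e. on $I_j$. The same bound holds on $(a_{j+1},t_2-\eta)$. For $j<k-1$ this follows from $u\in G_k$, and for $j=k-1$ from $\bar u\in W^{k,\infty}$. Therefore $u\in W^{j+1,\infty}(a_j,t_2)$ for $0\le j<k$, which means $u\in G_{k+1}$.

In case (a) the $o(1)$ term is absent, and all constants have the stated dependence. □

## 3. Optimal control of nonlinear systems towards a target function

Let $(x^0,u^0)$ be optimal for (P). All coefficients are now evaluated along this pair. If $u^0\in G_N$, then $y^0=\mu*x^0$, $B$ and $C$ belong to $G_N$. For $\lambda_0\ge0$ and $\psi\in\mathcal M^n$, the derivatives of the Hamiltonian $H=\lambda_0f_0+\psi^\top f$ are then well-defined distributions:

$$H_y=\lambda_0\nabla_yf_0+C^\top\psi\in\mathcal M^d,\qquad H_u=\lambda_0\nabla_uf_0+B^\top\psi\in\mathcal M^r.$$

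**THEOREM 3.1** (Local maximum principle). *Let $(x^0,u^0)$ be optimal for* (P)*, and assume:*

(a) *Hypothesis* (T$_N$) *holds.*

(b) *$u^0\in G_N$.*

(c) *For some $\delta>0$, the matrix $K_N^S$ is uniformly surjective, where $S$ is the set of $t\in I_0$ for which the closed ball of radius $\delta$ about $u^0(t)$ lies in $\Omega$.*

*Then there are $\lambda_0\ge0$ and a distribution $\psi$ of the form (1.1), not both zero, with the following properties.*

(i) *Adjoint equation:*
$$-\dot\psi=\int_{[0,h]}d\mu(s)^\top H_y(\cdot+s)\quad\text{on }(t_0,t_1-h).$$

(ii) *Minimum condition: $H_u$ is a finite measure on $(t_0,t_1)$, and*
$$(\omega-u^0)^\top H_u\ge0\quad\text{for every }\omega\in\Omega.$$

*Moreover, $\psi$ is a bounded function on $(t_0,a_1)$ and is Lipschitz on $(t_0,a_0)$.*

*Nondegeneracy condition: one can take $\lambda_0=1$ if, in addition,*

(d) *the finite dimensional space $\mathcal N$ is zero;*

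(e) *$u^0+v$ is uniformly interior for some $(\xi,v)\in\operatorname{Ker}L$.*

*Proof. Step 1: formulation in the graded spaces.* For $(\xi,v)\in X\times E^r$, put

$$\Phi(\xi,v)=\dot x^0+\dot\xi-f(\cdot,y^0+\mu*\xi,u^0+v).$$

This function vanishes on $(t_1,t_2)$, because $\xi$, $\mu*\xi$ and $v$ vanish there. Superposition by a smooth function is a $C^1$ map on each $W^{j,\infty}$, by the chain and product rules. Hence $\Phi:X\times E^r\to E^n$ is $C^1$, with $\Phi(0)=0$ and $D\Phi(0)=L$.

The cost $J(\xi,v)$ of the pair $(x^0+\xi,u^0+v)$ is also $C^1$. Its derivative at zero is

$$J'(\xi,v)=\int_{t_0}^{t_1}\big(\nabla_yf_0^\top(\mu*\xi)+\nabla_uf_0^\top v\big)\,dt,$$

and it is continuous for $p=1$. Let

$$Q=\{v\in E^r:u^0+v\in\Omega\text{ a.e.}\}.$$

Zeros of $\Phi$ in $X\times Q$ give admissible pairs. Therefore $0$ minimizes $J$ on this set.

Let $Q^\circ$ be the open convex set of $v\in E^r$ for which $u^0+v$ is uniformly interior. It contains an element $\hat v=\chi(\hat\omega-u^0)$ with $\hat\omega\in\operatorname{int}\Omega$. If $N=1$, take $\chi=1_{(t_0,t_1)}$. If $N\ge2$, then $u^0$ is continuous at $t_1$ with value $\bar u(t_1)\in\operatorname{int}\Omega$. In that case take a smooth $\chi$ that decreases from $1$ to $0$ in a sufficiently short interval before $t_1$. By convexity, $Q^\circ$ is dense in $Q$.

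*Step 2: separation.* If $L$ is not onto, Theorem 1.1 provides $0\ne\psi\in\mathcal N$. Together with $\lambda_0=0$, it satisfies (i) and (ii).

Suppose that $L$ is onto. By the open mapping theorem, the convex set

$$\{(J'(\xi,v)+s,\ L(\xi,v)):\ \xi\in X,\ v\in Q^\circ,\ s>0\}$$

is open in $\mathbb R\times E^n$. We claim that it does not contain the origin.

Otherwise, some $(\xi,v)\in\operatorname{Ker}L$ has $v\in Q^\circ$ and $J'(\xi,v)<0$. Lyusternik's theorem gives zeros $\varepsilon(\xi,v)+o(\varepsilon)$ of $\Phi$. For small $\varepsilon>0$ they lie in $X\times Q$, since $0\in Q$, $Q$ is convex and $Q^\circ$ is open. Their cost is less than $J(0)$, a contradiction.

Separation now gives $\lambda_0\ge0$ and $\psi\in(E^n)^*$, not both zero, such that

$$\lambda_0J'(\xi,v)-\langle\psi,L(\xi,v)\rangle\ge0\qquad(\xi\in X,\ v\in Q).\tag{3.1}$$

Since $X$ is a linear space, the left side is independent of $\xi$. Denote it by $\sigma(v)$, for all $v\in E^r$.

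*Step 3: regularity of the multipliers.* If $v\in E^r$ has sufficiently small supremum norm, then $\hat v\pm v\in Q$. Thus (3.1) implies

$$|\sigma(v)|\le c\|v\|_{L^\infty}\qquad(v\in E^r).\tag{3.2}$$

If $v$ vanishes outside $S$, then $\pm\varepsilon v\in Q$ for small $\varepsilon$, so $\sigma(v)=0$.

Let $w\in E^n$ and $Pw=(\xi,v)$. Then $v=1_Sv+1_{(a_1,t_1)}v$, and both summands belong to $E^r$. The second is absent when $N=1$. Consequently

$$|\sigma(v)|\le c\|v\|_{L^\infty(a_1,t_1)}\le c\|v\|_{(1)}\le c\|w\|_{(1)}.$$

From $w=\Gamma w+LPw$ we obtain

$$\langle\psi,w\rangle=\langle\psi,\Gamma w\rangle+\lambda_0J'(Pw)-\sigma(v).$$

Each term on the right is bounded by $c\|w\|_{(1)}$. Hence $\psi\in\mathcal M^n$. In particular, $\psi$ vanishes as a distribution only if it vanishes as a functional.

*Step 4: the optimality conditions.* The left side of (3.1) can now be written as

$$-\langle\psi,\dot\xi\rangle+\langle H_y,\mu*\xi\rangle+\langle H_u,v\rangle.$$

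Its independence of $\xi$ gives (i). Also $H_u=\sigma$, so $H_u$ is a finite measure by (3.2). For $\omega\in\Omega$ and $\chi\in C_c^\infty(t_0,t_1)$ with $0\le\chi\le1$, we have $\chi(\omega-u^0)\in Q$. This proves (ii).

In both cases of Step 2, formula (1.1) shows that $\psi$ and $H_y$ are bounded on $(t_0,a_1)$. By (i), $\dot\psi$ is then bounded on $(t_0,a_0)$.

Finally, assume (d) and (e). Then $L$ is onto. If $\lambda_0=0$, the functional $\psi\circ L$ is nonpositive on the open set $X\times Q^\circ$ and vanishes at one of its points. Thus $\psi\circ L=0$ and $\psi=0$, a contradiction. □

For control-affine systems, Theorem 2.1 allows us to dispense with assumption (b).

**THEOREM 3.2.** *Let $f$ be affine in $u$, let $\nu=\lceil n/r\rceil$, and let $(x^0,u^0)$ be optimal for* (P)*, with $u^0$ merely bounded and measurable. The conclusions of Theorem 3.1 hold in each of the following cases.*

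(a) *$r$ divides $n$, $N=\nu+1$, hypothesis* (T$_N$) *holds, and $|\det K_\nu|$ is essentially bounded away from zero.*

(b) *$N=\nu$, hypothesis* (T$_N$) *holds, $K_\nu$ is uniformly surjective, $K_{\nu-1}$ is uniformly injective if $\nu\ge2$, and $u^0$ is uniformly interior on $I_0$.*

*Proof.* In both cases $u^0\in G_N$, by Theorem 2.1 or trivially if $N=1$. In case (a), the matrix $K_N^S$ contains $K_\nu$ as a submatrix for every $S$. In case (b), we have $S=I_0$ up to a null set when $\delta$ is small. Thus Theorem 3.1 applies. □

*Remark 3.1.* Condition (ii) is a pointwise condition. For $N\ge2$, take $u^0$ continuous on $[a_1,t_1]$. Convergence in $\|\cdot\|_{(1)}$ is uniform on this interval, so Lemma 1.1(b) shows that the product in (ii) is the ordinary product of a function and a measure. Thus $u^0(t)$ minimizes

$$\omega\mapsto\omega^\top\frac{dH_u}{d|H_u|}(t)$$

over $\Omega$ for $|H_u|$-almost every $t$. If $f$ is affine and $f_0$ is convex in $u$, this gives the usual global minimum condition for $H$ on $(t_0,a_1)$.

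*Example 3.1.* The rank condition may hold along every trajectory. Let $r=1$ and

$$\dot x_i=g_i+\delta_{i1}u,\qquad i=1,\dots,n.$$

Each smooth function $g_i$ may depend arbitrarily on $t$, on $x(t)$, and on finitely many values of $x$ at lags shorter than $h$. At lag $h$, let it depend only on the components $x_l$ with $l\ge i-1$. For $i\ge2$, suppose that $\partial g_i/\partial x_{i-1}(t-h)$ never vanishes.

Then $K_n$ is triangular, and its diagonal is bounded away from zero along every admissible pair. Under (T$_{n+1}$), therefore, *every* optimal control satisfies the maximum principle.

*Example 3.2.* Distributions cannot be avoided. Let $n\ge2$, $h=1$, $t_0=0$, $b=t_1-n>0$, $\Omega=\mathbb R$ and $\varphi_1=0$. Minimize $\frac12\int u^2$ for

$$\dot x_1=u,\qquad \dot x_i(t)=x_{i-1}(t-1)\quad(2\le i\le n).$$

The end condition is equivalent to $u=0$ on $(b,t_1)$ together with $x_i(b+i-1)=0$ for all $i$. Choose the components of a constant $\varphi_0$ successively so that $u^0=1_{(0,b)}$ is admissible. Every admissible control then satisfies $\int_0^bu=b$, so $u^0$ is optimal.

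Conditions (i) and (ii) read

$$\psi_1=-\lambda_0u^0,\qquad -\dot\psi_i=\psi_{i+1}(\cdot+1)\quad(i<n),\qquad \dot\psi_n=0,$$

where the differential equations hold on $(0,t_1-1)$. If $\lambda_0=0$, they force $\psi=0$. Otherwise they give

$$\psi_n=(-1)^{n-1}\lambda_0\,\delta^{(n-2)}_{t_1-1}.$$

Thus no nontrivial multiplier has a function as its adjoint variable. For $n\ge3$, none has a measure.

We now compare with earlier work. Banks and Kent [3] derived necessary conditions for very general systems, without a guarantee of nontriviality. The nondegenerate nonlinear principles of Kurcyusz [13] and of Colonius and Hinrichsen [8] rest on full attainability. Bien and Chyung [5] turn the end condition into a mixed constraint, and their regularity assumption requires $r\ge n$.

Colonius [6] proved a global principle for relaxed systems. For a fixed final function, his regularity condition places $\dot\varphi_1$ in the interior of the relaxed velocity set. That interior is empty for control-affine systems with $r<n$. Angell and Kirsch [1] obtain regular multipliers, with nontriviality under additional restrictions. The finite codimension method is presented in [15]. Proposition 4.1 below shows that finite codimension in $W^{1,p}$ fails in our setting whenever $r<n$.

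## 4. Attainability and nondegeneracy

For $1<p<\infty$, let $\mathcal A\subset W^{1,p}(t_1-h,t_1)$ be the set of final functions of

$$\dot\xi=C(\mu*\xi)+Bv,\qquad \xi_{t_0}=0,\qquad v\in L^p.$$

This is the attainable subspace studied in [2], [8], [14].

**PROPOSITION 4.1.** *Let $B,C\in G_N$, let $K_N$ be uniformly surjective, and let $r<n$. Then $\mathcal A$ has infinite codimension, whereas its closure has finite codimension. In particular, $\mathcal A$ is not closed.*

*Proof.* The map $v\mapsto\dot\xi|_{I_{N-1}}$ differs from $v\mapsto Bv|_{I_{N-1}}$ by a compact operator. Choose a measurable unit vector $e(t)$ with $e^\top B=0$. All bounded scalar multiples $\alpha(t)e(t)$ annihilate the range of the second map, so that range has infinite codimension. Finite codimension of the range is preserved under compact perturbations. Hence $\mathcal A$ has infinite codimension.

Now let $\zeta\in C_c^\infty(t_1-h,t_1)$. By Theorem 1.1, finitely many linear conditions on $\zeta$ ensure that $1_{(t_0,t_1)}(\dot\zeta-C\,\mu*\zeta)$ belongs to $E^n$ and has the form $-L(\xi,v)$. Then $\zeta+\xi$ is a trajectory with final function $\zeta$. Thus $\mathcal A$ contains a subspace of finite codimension in $C_c^\infty(t_1-h,t_1)$, and its closure has finite codimension in $W^{1,p}$. □

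Nevertheless, surjectivity of $L$ gives exact controllability of the nonlinear system.

**PROPOSITION 4.2.** *Let $\Omega=\mathbb R^r$, assume* (T$_N$)*, and let $(x^0,u^0)$ be admissible, with $u^0\in G_N$ and $L$ onto. Let $\tilde\varphi_0$ be continuous, and let $(\tilde x,\tilde u)$ solve (1) on $(t_1,t_2)$. If*

$$\varepsilon=\|\tilde\varphi_0-\varphi_0\|_{L^\infty}+\|\tilde x-\bar x\|_{W^{N,\infty}(t_1-h,t_2)}+\|\tilde u-\bar u\|_{W^{N-1,\infty}(t_1,t_2)}$$

*is sufficiently small, then some control $u$ with $\|u-u^0\|_{L^\infty}\le c\varepsilon$ steers $\tilde\varphi_0$ at time $t_0$ exactly to $\tilde x_{t_1}$ at time $t_1$.*

*Proof.* By polynomial interpolation, choose a continuous function $\zeta$ with

$$\zeta_{t_0}=\tilde\varphi_0-\varphi_0,\qquad \zeta=\tilde x-\bar x\text{ on }[t_1-h,t_2],\qquad \|\zeta\|_{W^{N,\infty}(t_0,t_2)}\le c\varepsilon.$$

Similarly, extend $\tilde u-\bar u$ to a function $\beta\in W^{N-1,\infty}(t_0,t_2)$ of norm at most $c\varepsilon$.

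Form $\tilde\Phi$ as in the proof of Theorem 3.1, with $(x^0+\zeta,u^0+\beta)$ in place of $(x^0,u^0)$. Its values vanish on $(t_1,t_2)$, so it maps $X\times E^r$ into $E^n$. By Lemma 1.1(c), we have $\|\tilde\Phi(0)\|\le c\varepsilon$. On the ball of radius $R\le1$, we have $\|D\tilde\Phi-L\|\le c(\varepsilon+R)$. Graves's theorem gives a zero $(\xi,v)$ of norm $O(\varepsilon)$. Take $u=u^0+\beta+v$. □

For constant coefficients, surjectivity can be characterized completely. Put

$$D(\lambda)=\lambda I-C\int_{[0,h]}e^{-\lambda s}\,d\mu(s).$$

**PROPOSITION 4.3.** *Let $B,C$ be constant and $t_1-t_0>Nh$. Then $L$ is onto if and only if*

$$\operatorname{rank}[B,AB,\dots,A^{N-1}B]=n,\tag{4.1}$$

$$\operatorname{rank}[D(\lambda),B]=n\quad\text{for all }\lambda\in\mathbb C.\tag{4.2}$$

*Proof.* The function $e^{-\lambda t}q$, with $q\in\mathbb C^n$, solves (1.6) exactly when $q^\top[D(\lambda),B]=0$. Its real and imaginary parts then annihilate the range of $L$. This proves that (4.2) is necessary.

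Suppose that $L$ is onto but (4.1) fails. By (1.3), there is a unit vector $e$ with $e^\top\Pi=0$. Let $\chi_k$ be the Rademacher functions on $(h-\eta,h)$, extended by zero. Choose $w^k\in E^n$ that vanishes on $(t_0,a_0)$ and satisfies

$$\big((w^k)^{(j)}(a_j+\cdot)\big)_j=\chi_ke.$$

These functions have preimages under $L$ that are bounded independently of $k$ and $\eta$. By (1.5), the terms $T_j$ of the preimages converge uniformly along a subsequence. Apply $e^\top$ to the difference of (1.4) for two late members $k\ne l$ of this subsequence. On $(h-\eta,h)$ we obtain

$$2=\|\chi_k-\chi_l\|_{L^\infty}\le c\,|\mu|((h-\eta,h))+o(1).$$

This is impossible for small $\eta$. Hence (4.1) is necessary.

Conversely, assume (4.1) and suppose that $L$ is not onto. Theorem 1.1 gives $0\ne\psi\in\mathcal N$. Equations (1.6) are translation invariant. Mollification therefore gives a nonzero smooth solution on a slightly smaller closed interval, still longer than $Nh$.

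By Theorem 1.1 on that interval, its smooth complex solutions form a finite dimensional space. This space is invariant under differentiation, so it contains an eigenfunction $e^{-\lambda t}q$ with $q\ne0$. Hence (4.2) fails. □

The last step is the standard compactness–uniqueness argument (cf. [4]).

**COROLLARY.** *Let $f$ be independent of $t$, and let $(x^e,u^e)$ be an equilibrium whose linearization satisfies (4.1) and (4.2).*

(a) *In any time greater than $Nh$, system (1) is locally exactly controllable at this equilibrium, in the sense of Proposition 4.2. In particular, every continuous initial function sufficiently close to $x^e$ can be steered exactly to $x^e$ by a control close to $u^e$.*

(b) *Suppose also that $f$ is affine in $u$, $n=Nr$, $u^e\in\operatorname{int}\Omega$, $\varphi_1\equiv x^e$ and $t_1-t_0>(N+1)h$. Then every optimal pair sufficiently close to $(x^e,u^e)$ in the supremum norm, initial function included, satisfies Theorem 3.1 with $\lambda_0=1$ and $H_u=0$.*

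*Proof.* Part (a) follows from Propositions 4.2 and 4.3.

In (b), continue the pair by the equilibrium. The matrix $K_N(t)$ is uniformly close to a constant invertible matrix. Theorem 2.1 and Lemma 1.1(c) therefore bound $u^0$ and $y^0$ uniformly in $G_{N+1}$, that is, in $W^{j+1,\infty}(a_j,t_2)$ for $0\le j<N$.

Their deviations from equilibrium are small in $L^\infty$, and hence, by interpolation, small in $G_N$. Thus $L$ is close in operator norm to its value at the equilibrium. Surjectivity is an open condition, so $\mathcal N=0$. Since $u^0$ is uniformly interior, condition (e) holds with $(\xi,v)=0$, and (ii) gives $H_u=0$. □

For linear systems with discrete lags, approximate controllability is characterized by (4.2) and $\operatorname{rank}[A,B]=n$ (Manitius [16]). Hinrichsen and Oeljeklaus [12] showed that its robustness under perturbations requires the Kalman condition for $(A,B)$; see also [7]. The results above show that this condition also supports an exact nonlinear theory. Earlier work on steering to zero includes [17] for linear and [18] for nonlinear systems.

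We have not treated trajectories along which the rank conditions degenerate, or targets that fail (T$_N$). We also do not know whether approximate controllability of the linearization alone suffices for part (a) of the Corollary with smoother targets and a longer horizon.
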